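# Reweighted KQ-SVD: Tight Limits on Worst-Case Attention Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

KQ-SVD compresses the key cache to rank $R$ with two linear maps, and in mean square its attention scores are as accurate as those of any rank-$R$ matrix. A guarantee for every query and every mask calls for accuracy on every score. We determine how much of this optimality survives. An explicit cache with $3R$ tokens forces every linear method to have worst-case error $\Omega(\sqrt R)$ times that of the best rank-$R$ matrix. We prove a matching upper bound of $15\sqrt R$ at the same rank, where earlier results give $O(R)$. We also analyze KQ-SVD itself with optimally weighted calibration tokens. On $T$ tokens, converting its mean-square guarantee into a worst-case one costs a factor $\Theta(\sqrt R+\min\{R,\ln T\})$, and no linear method has a smaller factor.

## 1 Introduction

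Language models store past keys and values during decoding, and at long context lengths this KV cache dominates memory. Low-rank methods shrink it by keeping $R$ numbers per key instead of $d$.

Lesens, Rakhshan and Rabusseau (2025) introduced KQ-SVD, which chooses a linear map on keys and a linear map on queries to minimize the Frobenius error of the score matrix $KQ^\top$. Their Theorem 2 shows that these maps reproduce the truncated SVD of $KQ^\top$. In this norm, linearity is therefore free: no nonlinear embedding into $\mathbb R^R$ gives better inner products.

The Frobenius error is an average over key–query pairs, while one wrong score can change what a query attends to. We ask how far the guarantee can be strengthened toward a bound on the largest score error. Our contributions are the following.

- We construct caches on which every linear method loses a factor $\Omega(\sqrt R)$ to a nonlinear one, and caches on which KQ-SVD, under any calibration weights, loses $\Omega(\sqrt R)$ to another linear method. A third construction forces a logarithmic dependence on $T$ when the benchmark is the mean-square error (Theorem 1).
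- We show that these losses do not multiply. With suitable weights, KQ-SVD is within $O(\sqrt R+\min\{R,\ln T\})$ of the mean-square benchmark, and hence of every rank-$R$ approximation (Theorem 4).
- We show that the largest gap between linear and nonlinear compression is $\Theta(\sqrt R)$ for every $T\ge3R$ (Theorem 5).

## 2 Related Works

**Low-rank KV caches.** EigenAttention (Saxena et al., 2024) projects keys and queries onto a common principal subspace. KQ-SVD approximates their product instead. Later methods use attention to weight the decomposition (Salfati, 2026; Abdali et al., 2026). These methods optimize quadratic averages.

**Entrywise approximation.** The unweighted SVD can miss the best entrywise error by a factor of order $T$, already at rank one (Chierichetti et al., 2017). Osinsky and Zamarashkin (2018) obtain the factor $4R$ from a submatrix of maximal projective volume. Their approximation is in effect KQ-SVD calibrated on $2R-1$ chosen keys and queries. Linearizing each side with the Kadec–Snobar theorem gives $(1+\sqrt R)^2$ (see Pietsch, 1987).

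Ullrich (2026) and the preprint arXiv:2612.08098 prove $O(R)$ bounds against a smaller benchmark, the Hilbert number, for which that order is optimal. The factor $O(\sqrt R)$ is available if the rank may grow. The projective-volume argument gives it at rank $2R$, and Woodruff and Yasuda (2023) obtain it from $O(R\ln T)$ columns, with a nearly matching lower bound for column selection.

**Positioning of this work.** To our knowledge, no factor $o(R)$ was known for linear compression without enlarging the cache. Our main new results are the bounds at rank $R$ and the sharp dependence on $T$.

Several ingredients are classical. A gap of order $\sqrt R$ between linear and nonlinear widths follows from Kashin (1977), using the whole sphere as the query set. Our example needs only $3R$ tokens and adapts the trace argument of Sobczyk (1941). Choosing weights by maximizing a determinant goes back to Kiefer and Wolfowitz (1960), and the first part of our potential is a regularized analogue of projective volume. Each step of our rounding uses random signs as in Nemirovski, Roos and Terlaky (1999) and Varadarajan et al. (2007).

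## 3 Preliminary

### 3.1 Notations

Singular values $\sigma_l$ and eigenvalues $\lambda_l$ are listed in nonincreasing order, with $\sigma_l=0$ beyond the rank. We write $\|M\|_{\max}=\max_{i,j}|M_{ij}|$, and $M^+$ for the pseudo-inverse. For a nonnegative vector $\mu$, $|\mu|$ is its sum and $D_\mu=\operatorname{diag}(\mu)$. Inequalities between vectors are entrywise.

### 3.2 Background

Let $K,Q\in\mathbb R^{T\times d}$ hold the keys and queries of one head, padded with zero rows when necessary. We absorb the factor $1/\sqrt d$ into $Q$ and put $M=KQ^\top$.

A *linear* compression stores $KA$ and uses queries $QB$, where $A,B\in\mathbb R^{d\times R}$. With $S=AB^\top$, its worst-case error is
$$\operatorname{err}(S)=\|KSQ^\top-M\|_{\max}.$$
Arbitrary embeddings of the tokens into $\mathbb R^R$ can produce any matrix of rank at most $R$. The best errors in the two classes are
$$\mathrm{lin}_R=\inf_{\operatorname{rank}S\le R}\operatorname{err}(S),\qquad \mathrm{nl}_R=\min_{\operatorname{rank}L\le R}\|M-L\|_{\max}.$$

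### 3.3 Cache compression with KQ-SVD

Give the keys and queries positive weights $\omega=(\mu,\nu)$, and let $M_\omega=D_\mu^{1/2}MD_\nu^{1/2}$. Run KQ-SVD at rank $r$ on $D_\mu^{1/2}K$ and $D_\nu^{1/2}Q$. By Theorem 2 of Lesens et al., the result satisfies
$$KSQ^\top=D_\mu^{-1/2}\,\hat U\hat U^\top M_\omega\,D_\nu^{-1/2},\tag{1}$$
where $\hat U$ holds $r$ leading left singular vectors of $M_\omega$. The weights affect only calibration and add no cost at inference.

Let $\mathrm{cal}_R$ be the infimum of $\operatorname{err}(S)$ over positive weights, ranks $r\le R$, and choices of $\hat U$ when singular values tie. The root-mean-square error that KQ-SVD guarantees under every calibration distribution is
$$\mathrm{rms}_R=\max_{\mu,\nu\ge0,\ |\mu|=|\nu|=1}\Big(\sum_{l>R}\sigma_l(M_\omega)^2\Big)^{1/2}.$$
The definitions and the Eckart–Young theorem give
$$\mathrm{rms}_R\le\mathrm{nl}_R\le\mathrm{lin}_R\le\mathrm{cal}_R.\tag{2}$$

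## 4 Methodology

We first prove lower bounds on the gaps in (2), and then design weights that meet them.

### 4.1 Motivation

Worst-case score error controls attention under every mask. At attention weights $a$, the derivative of softmax in direction $\delta$ has $\ell_1$ norm $\sum_i a_i|\delta_i-a^\top\delta|\le\|\delta\|_\infty$. A score error of $\epsilon$ therefore moves every attention distribution by at most $\epsilon$ in $\ell_1$. The next theorem limits the $\epsilon$ that can be promised.

**Theorem 1.** *Let $R\ge1$ and $T\ge3R$. Each of the following holds for some $d$ and some $K,Q\in\mathbb R^{T\times d}$ with $\operatorname{rank}M>R$:*

*(a) $\mathrm{lin}_R\ge\sqrt{R/32}\;\mathrm{nl}_R$;*

*(b) $\mathrm{cal}_R\ge\sqrt{R/8}\;\mathrm{lin}_R$;*

*(c) $\mathrm{lin}_R\ge\frac15\min\{R,\lfloor\log_5(T-R)\rfloor\}\;\mathrm{rms}_R$.*

*Proof.* Let $O$ be the $R\times R$ Hartley matrix,
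$$O_{ab}=R^{-1/2}\big(\cos(2\pi ab/R)+\sin(2\pi ab/R)\big).$$
It is symmetric and orthogonal, with entries at most $\sqrt{2/R}$ in absolute value. Put
$$F=\begin{pmatrix}0&O\\O&0\end{pmatrix},\qquad X=\frac1{\sqrt2}\begin{pmatrix}I\\O\end{pmatrix},\qquad P=XX^\top=\frac{I+F}2.$$
Then $F$ is orthogonal and $P$ is an orthogonal projection of rank $R$.

(a) Take $d=2R$ and
$$K=\begin{pmatrix}\sqrt{R/2}\,F\\R^{3/2}X^\top\end{pmatrix},\qquad Q=I.$$
Replacing the first block of $M=K$ by zero shows that $\mathrm{nl}_R\le1$.

Suppose that $\operatorname{rank}S\le R$ and $\operatorname{err}(S)\le\sqrt{R/32}$, and let $N=I-S$. The first block gives $\|FN\|_{\max}\le1/4$, so
$$|\operatorname{tr}(FN)|\le R/2,\qquad\|N\|_F=\|FN\|_F\le R/2.$$
The second block has $2R^2$ entries and gives $\|PN\|_F=\|X^\top N\|_F\le1/4$.

Let $E$ be the orthogonal projection onto an $R$-dimensional subspace of $\ker S$. Since $NE=E$, we have $\operatorname{tr}(EN)=R$ and $\|PE\|_F=\|PNE\|_F\le1/4$. Both $E$ and $I-P$ have rank $R$, so
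$$\|I-P-E\|_F^2=2\|PE\|_F^2\le1/8.$$
Now write $F=P-E-(I-P-E)$. Cauchy–Schwarz gives
$$\operatorname{tr}(FN)\le\frac{\sqrt R}4-R+\frac{R}{2\sqrt8}<-\frac R2,$$
a contradiction.

(b) Take $K=Q=I_{2R}$. The matrix (1) is similar to $\hat U\hat U^\top$, so its trace is at most $R$. Some diagonal entry is therefore at most $1/2$, and $\mathrm{cal}_R\ge1/2$. On the other hand, $S=I+F$ has rank $R$ and error at most $\sqrt{2/R}$.

(c) Let $m$ be the minimum in the statement; we may assume $m\ge1$. Choose a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. Its convex hull contains the ball of radius $\frac12$. Take $d=R+1$ and $K=Q$, with rows $(w,0)$ for $w$ in the net and rows $\sqrt R\,e_l$ for $m<l\le R+1$. There are at most $T$ rows.

The symmetric convex hull $\mathcal C$ of the rows contains every $(u',u'')$ with $2\|u'\|_2+\|u''\|_2\le1$. It thus contains the ball of radius $1/\sqrt5$. If $\operatorname{rank}S\le R$, choose a unit vector $u\in\ker S$. By bilinearity,
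$$\operatorname{err}(S)=\max_{k,q\in\mathcal C}|k^\top(I-S)q|\ge\tfrac15u^\top(I-S)u=\tfrac15.$$

For probability weights, $M_\omega$ is block diagonal. Its second block has rank at most $R+1-m$. Its first block has rank at most $m$ and is a product of two matrices of Frobenius norm at most $1$. The singular values of that block therefore sum to at most $1$, and the $m$th is at most $1/m$. Removing it leaves total rank at most $R$. Hence $\mathrm{rms}_R\le1/m$. ∎

The gap in (a) remains after softmax. Scale the scores into $[-1,1]$ and add a zero key. In a context containing this key and one other, the attention weight is the logistic function of the score, whose slope exceeds $1/10$ on $[-2,2]$. Every linear method thus has $\ell_1$ attention error at least $\mathrm{lin}_R/5$ in some context. The nonlinear method has error at most $\mathrm{nl}_R$ in all contexts.

### 4.2 Proposed Calibration

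Assume that $M$ has been scaled so that
$$\mathrm{rms}_R\le\frac1{8\sqrt R}.\tag{3}$$
Write $\sigma_l(\omega)=\sigma_l(M_\omega)$. Each $\sigma_l$ is nondecreasing in $\omega$, and $\sigma_l(t\omega)=t\sigma_l(\omega)$. Since $|\mu||\nu|\le|\omega|^2/4$, (3) implies
$$\sum_{l>R}\sigma_l(\omega)^2\le R\qquad\text{whenever }|\omega|\le16R.\tag{4}$$

Set $c_1=\sqrt R$ and $c_p=(R/p)^{1/4}$ for $2\le p\le R$. This sequence is nonincreasing, its terms are at least $1$, and $\sum_pc_p^2\le3R$. Define
$$\Phi_0(\omega)=\sum_l\ln\big(1+\sigma_l(\omega)^2\big),\qquad\Phi(\omega)=\Phi_0(\omega)+\sum_{p=1}^Rc_p\,\sigma_{R+p}(\omega).$$
The first term will give a good approximation of rank at most $2R$. The second will let KQ-SVD discard the excess directions.

Let $\omega_0\in\mathbb R^{2T}$ have all entries equal to $1/T$. **We choose $\omega$ to maximize $\Phi$ on the compact set**
$$\Omega=\{\omega\ge\omega_0:\ |\omega-\omega_0|\le12R\}.$$

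*Adding weight gains little.* By (4), as long as $|t\omega|\le16R$,
$$\frac{d\,\Phi(t\omega)}{d\ln t}=\sum_l\frac{2\sigma_l^2}{1+\sigma_l^2}+\sum_pc_p\sigma_{R+p}\le2R+2R+\sqrt3R\le6R,$$
where the singular values are evaluated at $t\omega$. This holds for any weight vector.

Given $\omega\in\Omega$ and $\zeta\ge0$ with $|\zeta|\le2$, put
$$t=\frac{12R}{12R+|\zeta|},\qquad\omega'=\omega_0+t(\omega-\omega_0+\zeta).$$
Then $\omega'\in\Omega$, $\omega'\ge t(\omega+\zeta)$ and $|\omega+\zeta|\le16R$. Consequently
$$\Phi(\omega')\ge\Phi(\omega+\zeta)-6R\ln(1/t)\ge\Phi(\omega+\zeta)-|\zeta|/2.\tag{5}$$
At the maximizer this gives
$$\Phi(\omega+\zeta)-\Phi(\omega)\le|\zeta|/2.\tag{6}$$
Both terms of $\Phi$ are monotone, so (6) also holds for each term separately.

*Balanced coordinates.* Let $M_\omega=U\Sigma V^\top$ be the compact SVD. Let $x_i^\top$ and $y_j^\top$ be the rows of $D_\mu^{-1/2}U\Sigma^{1/2}$ and $D_\nu^{-1/2}V\Sigma^{1/2}$. Then
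$$M_{ij}=x_i^\top y_j,\qquad\sum_i\mu_ix_ix_i^\top=\sum_j\nu_jy_jy_j^\top=\Sigma.$$
For other weights $(\mu',\nu')$, the squared singular values are the eigenvalues of $GH$, where $G=\sum_i\mu'_ix_ix_i^\top$ and $H=\sum_j\nu'_jy_jy_j^\top$. The KQ-SVD scores (1) are $x_i^\top Py_j$, where $P$ projects orthogonally onto $r$ leading eigenvectors of $\Sigma$.

Below, $x$ is any of the $x_i$, $y$ is any of the $y_j$, and $x(l)$ denotes the $l$th coordinate.

**Lemma 2.** *Let $n$ be the number of singular values $\sigma_l(\omega)$ greater than $1$. Then $n\le2R$, and for all $x,y$,*
$$\Big|\sum_{l>n}x(l)y(l)\Big|\le\frac43,\qquad\sum_{l\le n}\frac{x(l)^2}{\sigma_l}\le1,\qquad\sum_{l\le n}\frac{y(l)^2}{\sigma_l}\le1.$$

*Proof.* The bound on $n$ follows from (4). Put $W=(I+\Sigma^2)^{-1}$ and
$$\alpha=x^\top\Sigma Wx,\qquad\beta=y^\top\Sigma Wy,\qquad\rho=x^\top Wy.$$
We use the identities
$$\det(I+GH)=\det\begin{pmatrix}G&I\\-I&H\end{pmatrix},\qquad\begin{pmatrix}\Sigma&I\\-I&\Sigma\end{pmatrix}^{-1}=\begin{pmatrix}\Sigma W&-W\\W&\Sigma W\end{pmatrix}.$$
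Adding weight $t$ to the key $x$ and weight $t'$ to the query $y$ is a rank-two update of the block matrix. By the matrix determinant lemma, it multiplies $e^{\Phi_0}$ by
$$(1+t\alpha)(1+t'\beta)+tt'\rho^2.\tag{7}$$

Apply (6) to $\Phi_0$. Taking $t'=0$ and $t\to0$ gives $\alpha\le1/2$, and likewise $\beta\le1/2$. For $\sigma>1$ we have $1/\sigma\le2\sigma/(1+\sigma^2)$. The last two sums in the lemma are therefore at most $2\alpha$ and $2\beta$, as required.

Taking $t=t'=1$ gives $(1+\sqrt{\alpha\beta})^2+\rho^2\le e$, so
$$|\rho|+\sqrt{\alpha\beta}\le\sqrt{2e}-1<4/3.$$
Finally,
$$\sum_{l>n}x(l)y(l)=\rho+\sum_{l>n}\frac{\sigma_l^2}{1+\sigma_l^2}x(l)y(l)-\sum_{l\le n}\frac{1}{1+\sigma_l^2}x(l)y(l).$$
In both sums on the right, the coefficient is at most $\sigma_l/(1+\sigma_l^2)$. By Cauchy–Schwarz, they contribute at most $\sqrt{\alpha\beta}$ in total. ∎

### 4.3 Reweighted KQ-SVD: a guarantee on every score

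At the chosen weights, many singular values may equal $\sigma_{R+1}$. The next lemma, proved in Appendix A, selects which of the tied directions to discard.

**Lemma 3.** *Let $w_1,\dots,w_N\in\mathbb R^{m+s}$, with $m\ge0$, and let $v_1,\dots,v_s\in(0,v]$. Suppose that*
$$\lambda_{m+p}\Big(\sum_i\pi_iw_iw_i^\top\Big)\le v_p$$
*for every probability vector $\pi$ and every $p\le s$. Then some orthogonal projection $\Pi$ of rank $s$ satisfies*
$$\max_i\|\Pi w_i\|_2^2\le2\sum_pv_p+4v\ln N.$$

**Theorem 4.** *For all $K,Q\in\mathbb R^{T\times d}$ and $R\ge1$,*
$$\mathrm{cal}_R\le\Big(83\sqrt R+\min\{8R,\ 32\ln(2T)\}\Big)\,\mathrm{rms}_R.$$

*Proof.* If $\operatorname{rank}M\le R$, KQ-SVD is exact. Otherwise scale $M$ so that equality holds in (3), and take the weights of Section 4.2. An error bound of $\epsilon$ in this scale means $8\sqrt R\,\epsilon\cdot\mathrm{rms}_R$.

If $n\le R$, KQ-SVD at rank $n$ has error at most $4/3$ by Lemma 2, which suffices. Suppose that $n>R$. Let $\mathcal I=\{a+1,\dots,b\}$ be the set of indices with $\sigma_l=\sigma_{R+1}$. Then $a\le R<b\le n$. Put $s=b-R\le R$.

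KQ-SVD at rank $R$ may discard any $s$-dimensional subspace of $\mathbb R^{\mathcal I}$. If $\Pi$ is the orthogonal projection onto that subspace, the error on the pair $(x,y)$ is
$$x_{\mathcal I}^\top\Pi y_{\mathcal I}+\sum_{b<l\le n}x(l)y(l)+\sum_{l>n}x(l)y(l).\tag{8}$$
By Lemma 2, the last term is at most $4/3$ in absolute value. By Cauchy–Schwarz, Lemma 2 and (4), the first two together are at most $\sigma_{R+1}\le\sqrt R$. This proves the bound with $8R$. The logarithmic bound takes three steps.

*Step 1: first-order optimality.* Let $\pi$ be a probability vector on the $2T$ vectors $x_i,y_j$. Write its second-moment matrix as $\Delta=\Delta_x+\Delta_y$, separating keys from queries. The squared singular values at $\omega+\epsilon\pi$ are the eigenvalues of $G^{1/2}HG^{1/2}$, with $G=\Sigma+\epsilon\Delta_x$ and $H=\Sigma+\epsilon\Delta_y$.

We have $G^{1/2}=\Sigma^{1/2}+\epsilon\Gamma+O(\epsilon^2)$, where $\Sigma^{1/2}\Gamma+\Gamma\Sigma^{1/2}=\Delta_x$. Hence
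$$G^{1/2}HG^{1/2}=\Sigma^2+\epsilon\big(\Gamma\Sigma^{3/2}+\Sigma^{3/2}\Gamma+\Sigma^{1/2}\Delta_y\Sigma^{1/2}\big)+O(\epsilon^2).$$
On a maximal block $\mathcal J$ of singular values equal to $\sigma$, the diagonal block of the first-order term is $\sigma\Delta_{\mathcal J\mathcal J}$. Let $(\delta_l)_{l\in\mathcal J}$ be the eigenvalues of $\Delta_{\mathcal J\mathcal J}$ in nonincreasing order. They are nonnegative. First-order perturbation theory for symmetric matrices gives, as $\epsilon\downarrow0$,
$$\sigma_l(\omega+\epsilon\pi)=\sigma_l+\epsilon\delta_l/2+o(\epsilon).$$
Applying (6) to the second term of $\Phi$ now yields
$$\sum_{p=1}^{n-R}c_p\,\delta_{R+p}\le1.\tag{9}$$

*Step 2: directions below the tie.* Let $\pi$ be a point mass at one vector $w$. The indices $b<l\le n$ form a union of blocks, and $c_p\ge1$. Taking traces of these blocks and using (9),
$$\sum_{b<l\le n}w(l)^2=\sum_{b<l\le n}\delta_l\le1.$$
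This holds for every key and every query, so the middle term of (8) is at most $1$ in absolute value.

*Step 3: tied directions.* For any $\pi$ we have $\delta_{R+1}\ge\dots\ge\delta_{R+s}$. Thus (9) gives, for $p\le s$,
$$\lambda_{R-a+p}(\Delta_{\mathcal I\mathcal I})=\delta_{R+p}\le v_p:=\frac1{c_1+\dots+c_p}.$$
The choice of $c_p$ ensures both
$$v_p\le R^{-1/2}\qquad\text{and}\qquad\sum_{p\le s}v_p\le R^{-1/4}\sum_{p\le R}p^{-3/4}\le4.$$
Apply Lemma 3 to the $2T$ vectors $x_{\mathcal I},y_{\mathcal I}$, with $m=R-a$ and $v=R^{-1/2}$. It provides one $\Pi$ such that, for all pairs,
$$|x_{\mathcal I}^\top\Pi y_{\mathcal I}|\le\|\Pi x_{\mathcal I}\|_2\|\Pi y_{\mathcal I}\|_2\le8+\frac{4\ln(2T)}{\sqrt R}.$$

Altogether, (8) is at most $31/3+4\ln(2T)/\sqrt R$ in absolute value. Multiplying by $8\sqrt R$ completes the proof. ∎

## 5 Theoretical analysis

### 5.1 Comparing linear and nonlinear compression

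Theorem 1(c) shows that the logarithm cannot be removed when the benchmark is $\mathrm{rms}_R$. Against $\mathrm{nl}_R$, a different final projection removes it.

**Theorem 5.** *For all $K,Q\in\mathbb R^{T\times d}$ and $R\ge1$,*
$$\mathrm{lin}_R\le15\sqrt R\;\mathrm{nl}_R.$$

*Proof.* It suffices to find a good approximation $\hat M$ of rank at most $R$ whose column and row spaces lie in those of $M$. Any such matrix equals $KSQ^\top$ for $S=K^+\hat M(Q^+)^\top$, which has rank at most $R$.

The case $\mathrm{nl}_R=0$ is immediate. Otherwise scale so that $\mathrm{nl}_R=1/(8\sqrt R)$. Then (3) holds, and we use the weights of Section 4.2. If $n\le R$, Lemma 2 gives error $4/3$, which suffices. Suppose that $n>R$, and let bars denote restriction to the first $n$ singular directions.

Let $L$ attain $\mathrm{nl}_R$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $LD_\nu^{1/2}\bar V$, so $\operatorname{rank}P\le R$. Row $i$ of $MD_\nu^{1/2}\bar V$ is $(\bar\Sigma^{1/2}\bar x_i)^\top$. Every row of $(M-L)D_\nu^{1/2}\bar V$ has norm at most $\mathrm{nl}_R\sqrt{|\nu|}$, and $|\nu|\le13R$. Hence
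$$\|(I-P)\bar\Sigma^{1/2}\bar x_i\|_2\le\sqrt{13}/8<1/2\qquad\text{for all }i.\tag{10}$$

Define
$$\hat M_{ij}=\bar x_i^\top\bar\Sigma^{1/2}P\,\bar\Sigma^{-1/2}\bar y_j.$$
This matrix has rank at most $R$ and the required column and row spaces. By Lemma 2 and (10),
$$|M_{ij}-\hat M_{ij}|\le\frac43+\|(I-P)\bar\Sigma^{1/2}\bar x_i\|_2\,\|\bar\Sigma^{-1/2}\bar y_j\|_2\le\frac{11}6.$$
Finally, $8\cdot11/6<15$. ∎

Theorem 5 is also a lower bound for nonlinear methods. On any cache, embeddings into $\mathbb R^R$ scored by inner products have worst-case error at least $\mathrm{lin}_R/(15\sqrt R)$.

### 5.2 Comparing the upper and lower bounds

**Corollary 6.** *Let $R\ge1$ and $T\ge3R$. Take suprema over all $d$ and all $K,Q\in\mathbb R^{T\times d}$ with $\operatorname{rank}M>R$. Up to absolute constants,*
$$\sup\frac{\mathrm{lin}_R}{\mathrm{nl}_R}\asymp\sqrt R,\qquad\sup\frac{\mathrm{cal}_R}{\mathrm{rms}_R}\asymp\sup\frac{\mathrm{lin}_R}{\mathrm{rms}_R}\asymp\sqrt R+\min\{R,\ln T\}.$$
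*If $\ln T=O(\sqrt R)$, then also*
$$\sup\frac{\mathrm{cal}_R}{\mathrm{nl}_R}\asymp\sup\frac{\mathrm{cal}_R}{\mathrm{lin}_R}\asymp\sqrt R.$$

*Proof.* The upper bounds follow from Theorems 4 and 5 and from (2). The lower bounds follow from Theorem 1 and (2). For the ratios to $\mathrm{rms}_R$, use the larger of parts (a) and (c), and note that $T-R\ge2T/3$. ∎

### 5.3 Grouped queries and values

If $g$ query heads share a key head, stack their queries. Theorem 5 is unchanged, and Theorem 4 holds with $gT$ in place of $T$. Both produce one query map for the whole group, although the benchmark $\mathrm{nl}_R$ allows a separate nonlinear map for each head.

The theorems also apply to the product of the value cache with the output matrix $W^O$. For fixed attention weights, a head outputs a convex combination of the rows of this product. The entrywise bound therefore holds for every output coordinate.

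## 6 Conclusion

The optimality of KQ-SVD extends from average to worst-case score error at a cost that we have determined up to constants. Linearity costs $\Theta(\sqrt R)$, and for $\ln T=O(\sqrt R)$, KQ-SVD with suitable weights and tie-breaking already attains this ratio.

The results have limits. They concern the given keys and queries, the constants are not optimized, and we report no experiments. The weights come from a nonconvex maximization, and our polynomial-time version (Appendix B) has the larger ratio $O(\sqrt{R\ln(2T)})$. For $\ln T\gg\sqrt R$, we do not know whether reweighting alone can match Theorem 5.

## Appendix A: Proof of Lemma 3

We choose orthonormal vectors $z_s,\dots,z_1$ in turn. Start with $\mathcal V_s=\mathbb R^{m+s}$, and suppose that a subspace $\mathcal V_p$ of dimension $m+p$ has been constructed.

By the hypothesis and Courant–Fischer, for each $\pi$ some unit vector $z\in\mathcal V_p$ has $\sum_i\pi_i(z^\top w_i)^2\le v_p$. The minimax theorem then gives a positive semidefinite matrix $\Theta$ of trace one, supported on $\mathcal V_p$, such that
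$$w_i^\top\Theta w_i\le v_p\qquad\text{for all }i.$$
Write $\Theta=\sum_l\theta_lf_lf_l^\top$ with orthonormal $f_l\in\mathcal V_p$. Draw independent uniform signs $\xi_l$, and put
$$z_p=\sum_l\xi_l\sqrt{\theta_l}\,f_l,\qquad\mathcal V_{p-1}=\mathcal V_p\cap z_p^\perp.$$
Then $z_p$ is a unit vector. Conditionally on the earlier choices, $\mathbb E\,e^{u z_p^\top w_i}\le e^{u^2v_p/2}$ for all real $u$.

Let $\eta=1/(4v)$, and let $g$ be an independent standard Gaussian. Since $2\eta v_p\le1/2$, we have, again conditionally,
$$\mathbb E\,e^{\eta(z_p^\top w_i)^2}=\mathbb E\,e^{\sqrt{2\eta}\,g\,z_p^\top w_i}\le\mathbb E\,e^{\eta v_pg^2}=(1-2\eta v_p)^{-1/2}\le e^{2\eta v_p}.$$
Set $\Pi=\sum_pz_pz_p^\top$. Iterating the conditional bound gives
$$\mathbb E\sum_ie^{\eta\|\Pi w_i\|_2^2}\le Ne^{2\eta\sum_pv_p}.$$
For some outcome the sum is at most its expectation. Taking logarithms proves the lemma. ∎

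## Appendix B: A polynomial-time version

We count arithmetic operations and SVD computations. We use the following result of Varadarajan et al. (2007). Given $N$ points and any $R$, a randomized polynomial-time algorithm finds, with constant probability, an $R$-dimensional affine subspace whose largest distance to the points is within $O(\sqrt{\ln N})$ of the minimum. For a point set symmetric about the origin, translating this subspace to the origin does not increase the largest distance.

**Proposition 7.** *A randomized polynomial-time algorithm finds, with constant probability, a matrix $S$ of rank at most $R$ with $\operatorname{err}(S)=O(\sqrt{R\ln(2T)})\,\mathrm{nl}_R$.*

*Proof.* Assume that $\operatorname{rank}M>R$, and first suppose that we know some $\tau\in[\mathrm{nl}_R,2\,\mathrm{nl}_R]$. Scale so that $\tau=1/(8\sqrt R)$, which ensures (3). Start at $\omega=\omega_0$.

While some $\zeta$ placing unit weight on one key and one query has $\Phi_0(\omega+\zeta)>\Phi_0(\omega)+2$, replace $\omega$ by the point $\omega'$ in (5). The proof of (5) applies equally to $\Phi_0$, so each step increases $\Phi_0$ by more than $1$. Every $\omega\in\Omega$ satisfies $\omega\le13RT\omega_0$. Using this for the first $R$ singular values and (4) for the rest,
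$$\Phi_0(\omega)\le\Phi_0(\omega_0)+2R\ln(13RT)+R.$$
The loop therefore stops after at most $2R\ln(13RT)+R$ steps.

At termination, (7) gives $(1+\alpha)(1+\beta)+\rho^2\le e^2$ for every pair. Thus $\alpha$, $\beta$ and $|\rho|$ are bounded by absolute constants, and the proof of Lemma 2 gives its three inequalities with other absolute constants. If $n\le R$, return KQ-SVD at rank $n$.

Otherwise apply the cited algorithm to the points $\pm\bar\Sigma^{1/2}\bar x_i$. The proof of (10) holds for any $\omega\in\Omega$, so the optimal distance is below $1/2$. We obtain a projection $P$ satisfying (10) with right-hand side $O(\sqrt{\ln(2T)})$. The construction in Theorem 5 then gives the claimed error.

To find $\tau$, let $f=(\sum_{l>R}\sigma_l(M)^2)^{1/2}$. Since $f/T\le\mathrm{nl}_R\le f$, one of the values $2^kf/T$ with $0\le k\le\lceil\log_2T\rceil$ is suitable. Try each, cap the loop at the bound above, and keep the output with the smallest error. ∎
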